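\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kmix}{k\textnormal{-mix}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
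\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\dfc}{deficit}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}

\title{The Price of Privately Learning Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much harder it can be to privately learn mixtures of a class of distributions than to privately learn the class itself. Suppose that a $(1,e^{-t})$-differentially private algorithm learns $\cF$ to total variation error $\alpha$ from $m$ samples, where $\log(m/\alpha)\lesssim t\le m$. With no other assumption on $\cF$, we learn mixtures of $k$ members of $\cF$ to error $O(\alpha)$, under $(\eps,\delta)$-differential privacy, from
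\[
\widetilde O\left(\frac{km}{\alpha^2}+\frac{km\,(m+\log(1/\delta))}{t\,\alpha\eps}\right)
\]
samples. We prove a lower bound that matches this in every parameter, up to logarithmic factors, when $t\lesssim\alpha m$. Without privacy, the cost of mixing is linear in $m$. With privacy and the usual choice $t=\Theta(\log m)$, the worst-case cost is quadratic in $m$, already for two components.

The upper bound also holds for conditional density estimation and for arbitrary bounded losses. Its starting point is that an output of a private algorithm can be reproduced from a subset of a fresh sample that is only logarithmically larger than the original one.

Aden-Ali, Ashtiani, and Liaw reduced private learning of mixtures to private list decoding. We show that our theorem cannot be obtained in that way: private list decoding can require exponentially more samples than private learning.
\end{abstract}

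\section{Introduction}\label{sec:intro}

Data often come from several simple subpopulations, with no record of which point came from which. A basic question in distribution learning is whether the ability to learn one subpopulation is enough to learn their mixture, and at what cost. Without privacy, Ashtiani, Ben-David, and Mehrabian~\cite{ABM18} gave a general answer: if $m$ samples suffice for a class $\cF$, then $\widetilde O(km/\alpha^2)$ suffice for mixtures of $k$ members of $\cF$. Their algorithm tries every way of sorting the sample into $k$ groups, runs the given learner on each group, and selects among the resulting mixtures. This argument breaks down under differential privacy (DP)~\cite{DMNS06}. Even if the given learner is private, it is run exponentially many times on the same points.

Aden-Ali, Ashtiani, and Liaw~\cite{AAL21} looked for a private substitute. They showed that locally small covers, the main general tool for private density estimation at the time~\cite{BKSW19,AAK21}, are not inherited by mixtures. They then proved that mixtures of $\cF$ are privately learnable whenever $\cF$ is privately \emph{list-decodable}, and verified this condition for axis-aligned Gaussians. Afzali, Ashtiani, and Liaw gave two further reductions. One assumes that $\cF$ has a locally small cover~\cite{AAL24}, and the other that it has a list globally stable learner~\cite{AAL25}. Each of these three reductions asks for more than a private learner for $\cF$.

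Very recently, Afzali et al.~\cite{AAB26} proved that a class that is learnable to every accuracy is also privately learnable. Together with~\cite{ABM18}, this settles the qualitative question for density estimation. It does not determine the cost. Their reduction needs a learner for $\cF$ at accuracy about $1/(km)$. Its agnostic variant needs an agnostic learner, and gives a bound quadratic in $km$. Their theorem also has no analogue for supervised problems, where privacy does restrict what can be learned~\cite{ALMM19}.

This leaves the direct question. If all we know is that $\cF$ is privately learnable from $m$ samples, how many samples are needed to privately learn its mixtures?

\subsection{Main Results}

The answer depends on the additive privacy parameter of the learner for $\cF$, which we write as $e^{-t}$. We assume throughout that $t\ge\log(Cm/\alpha)$ for a constant $C$. This is a slight strengthening of the standard requirement that this parameter be smaller than $1/m$.

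\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper-informal}
Suppose that a $(1,e^{-t})$-DP algorithm $\cA$ learns $\cF$ to expected total variation error $\alpha$ from $m\ge t$ samples. Then mixtures of $k$ members of $\cF$ can be learned to error $O(\alpha)$ under $(\eps,\delta)$-DP from
\[
\widetilde O\left(\frac{km}{\alpha^2}+\frac{km\,(m+\log(1/\delta))}{t\,\alpha\eps}\right)
\]
samples.
\end{theorem}

The formal statement does not mention a class. For \emph{any} way of writing the data distribution as $\sum_{i=1}^k w_ig_i$, the error is at most $3\,\OPT+\alpha$. Here $\OPT$ is the weighted average of the errors that $\cA$ would make if it were handed a clean sample from each $g_i$. In particular, the reduction preserves agnostic guarantees. It also preserves properness.

The second term is quadratic in $m$. Our second result shows that this is necessary.

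\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower-informal}
There is a class that a $(1,e^{-t})$-DP algorithm learns to error $O(t/m)$ from $m$ samples, such that learning its $k$-mixtures to error $\alpha$ under $(\eps,\delta)$-DP requires
\[
\Omega\left(\frac{km\,(m+\log(1/\delta))}{t\,\alpha\eps}\right)
\]
samples. This holds for all $k\ge3$, and for $k=2$ at constant accuracy.
\end{theorem}

When $t\lesssim\alpha m$, the two bounds agree up to logarithmic factors in all of $k,m,t,\alpha,\eps$ and $\log(1/\delta)$ (Corollary~\ref{cor:tight}). Taking $t=\Theta(\log m)$ gives a class that is privately learnable from $m$ samples, while mixtures of two of its members need $\Omega(m^2/\log m)$. So the private analogue of the linear bound of~\cite{ABM18} is false.

At the other end of the range, many classes have private sample complexity of the form $m_0+O(t)$. For these we may take $t\approx m_0$, and the cost becomes linear again. For instance, general Gaussians in $\mathbb R^d$ have $m=\widetilde O(d^2+t)$ at constant accuracy~\cite[Theorem 1.1]{AAK21}. At constant accuracy, Theorem~\ref{thm:upper-informal} then gives $\widetilde O(k(d^2+\log(1/\delta))/\eps)$ for their mixtures, using no other fact about Gaussians. For comparison, the bound of Ashtiani, Majid, and Narayanan~\cite{AMN24} scales as $kd^2+k^{1.5}d^{1.75}+k^2d$.

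\paragraph{Beyond density estimation.}
We prove Theorem~\ref{thm:upper-informal} for conditional densities with an arbitrary unknown distribution of covariates. The same mechanism also handles any bounded loss.

\begin{theorem}[Informal version of Theorem~\ref{thm:loss}]
Let $\cA$ be a private algorithm and $\ell(h,z)\in[0,1]$ a loss. With the sample size of Theorem~\ref{thm:upper-informal}, one can privately find $k$ hypotheses for which $\E_z\min_i\ell(h_i,z)$ exceeds by at most $\alpha$ the average loss of $\cA$ on the separate components.
\end{theorem}

For example, suppose that the data are labelled by $k$ unknown concepts from a privately PAC learnable multiclass family, each on its own distribution of inputs. Then one can privately find $k$ classifiers such that almost every example is labelled correctly by one of them.

\paragraph{Comparison with private list decoding.}
One might try to prove Theorem~\ref{thm:upper-informal} by turning $\cA$ into a private list decoder and applying the reduction of~\cite{AAL21}. This can be exponentially wasteful.

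\begin{theorem}[Informal version of Theorem~\ref{thm:list}]
Privately list decoding the class of Theorem~\ref{thm:lower-informal} requires $2^{\Omega(m)}$ samples. This holds for every finite list size, even when a quarter of the data are uncorrupted.
\end{theorem}

\subsection{Techniques}

\paragraph{Reproducing a private output.}
Let $h$ be the output of $\cA$ on a sample from $f$. Privacy implies that, given $h$ and the earlier points, each input point has a conditional law that is almost dominated by a constant multiple of $f$. We can therefore rebuild a plausible input for $h$, one point at a time, by rejection sampling from $\widetilde O(m)$ fresh points. Group privacy shows that the rebuilt input remains plausible after about $t$ of its points are deleted. After fixing some shared randomness, this gives a set of $\exp(\widetilde O(m))$ candidates determined by the data. For each component of the mixture, one accurate candidate stays in this set even after many deletions.

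\paragraph{Selecting all components at once.}
Selecting $k$ candidates one after another, with privacy composition, would lose a factor $\sqrt k$. We instead run one exponential mechanism over weighted sets of candidates. Each candidate must justify its weight using its own share of the data, and the shares must be disjoint. A data point then affects only one candidate. The mechanism ranges over a set that depends on the data, so we also charge a fixed penalty for each component. A candidate that owes its presence to one point can be dropped at almost no cost, and dropping it saves the penalty. Such candidates are therefore almost never released.

\paragraph{Tests that depend on the data.}
We measure the quality of a mixture with the tests of Yatracos~\cite{Yat85,DL01}. These tests are built from the candidates, so a single point could create a new test that changes a score completely. We allow a mixture to disqualify tests by deleting points, at a price for each deletion. The resulting score has low sensitivity. It remains sound because disqualifying a component of the true mixture costs at least the weight of that component.

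\paragraph{The lower bound.}
Most samples from our hard class lie on a hidden hyperplane in $\bF_2^{\Theta(m)}$. The remaining samples, a fraction about $t/m$, are tables with $2^{\Theta(m)}$ entries. The hyperplane says which entry to read, and that entry describes the distribution. Mixing a hyperplane with its complement erases this address. We fill the tables with slightly different copies of the description, so that any accurate output can be traced to a copy that appears in the tables. Privately choosing such a copy takes $\Omega(m)$ tables, and hence $\Omega(m^2/t)$ samples.

\subsection{Open Problems}
Our lower bound is a worst-case statement, and its class is built for the purpose. Its learner relies on rare samples and is not agnostic. Does the quadratic cost persist when $\cF$ has a private agnostic learner with $m$ samples?

Our upper bound is information-theoretic. It uses the output probabilities of $\cA$ on exponentially many inputs. It would be useful to know which assumptions on $\cA$ allow a faster reduction. We also do not know which of the logarithmic factors are needed.

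\subsection{Additional Related Work}
Alon et al.~\cite{ABMS20} proved closure of private PAC learning under Boolean combinations of concepts. Ghazi, Kumar, and Manurangsi~\cite{GKM21} used correlated sampling to obtain stable outputs, and our shared randomness is a variant of that idea. Bun et al.~\cite{BGH23} convert private algorithms to replicable ones at a quadratic cost in samples. Starting from that conversion would square $m$ before any mixing takes place, and Lemma~\ref{lem:resample} avoids this. Its proof is related to the use of rejection sampling for local randomizers~\cite{KLNRS11,BS15} and to the sequential analysis of max-information in~\cite{RRST16}.

Our selection step builds on the exponential mechanism~\cite{MT07} and the choosing mechanism~\cite{BNS13}. Scoring an output by the number of points that must be changed is a standard device~\cite{DL09,HKMN23}, and was applied to Gaussian mixtures in~\cite{AMN24}. Our generalization bound is a sample compression argument, as in~\cite{ABH20}.

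Classes in which some samples act as keys to the distribution were used for private lower bounds by Bun et al.~\cite{BKMS24}. Our tracing step is a version of the Boneh--Shaw code~\cite{BS98}. Appendix~\ref{app:list} uses the fingerprinting method of~\cite{Tar08,BUV14}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural, and $C,c$ denote positive absolute constants. Throughout, $\alpha,\beta,\delta\in(0,1/2]$ and $\eps\in(0,1]$. The notation $\widetilde O$ hides factors polylogarithmic in $k,m,1/\alpha,1/\eps$ and $\log(1/\beta\delta)$. For a dataset $D=(z_1,\dots,z_n)$ and $I\subseteq[n]$, let $D_I=(z_j)_{j\in I}$ and $D_{-I}=D_{[n]\setminus I}$. All domains are standard Borel spaces, and all maps are measurable.

\subsection{Distribution Learning}
We treat ordinary and conditional density estimation together. Let $\cZ=\cX\times\cY$, and let $\nu$ be a known $\sigma$-finite measure on $\cY$. A \emph{model} is a function $f:\cZ\to[0,\infty)$ with $\int f(x,y)\,d\nu(y)=1$ for every $x$. The covariate $x$ has an arbitrary distribution $P$ that the learner does not know. We identify $f$ with the distribution on $\cZ$ that has density $f$ with respect to $P\times\nu$. Ordinary density estimation is the case in which $\cX$ is a single point.

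For a function $u$ on $\cZ$ and a set $B\subseteq\cZ$, write
\[
u(B\mid x)=\int \one_B(x,y)\,u(x,y)\,d\nu(y),\qquad u(B)=\E_{x\sim P}\,u(B\mid x),\qquad \|u\|_+=\int u_+\,d(P\times\nu).
\]
The first of these does not depend on $P$. The last satisfies the triangle inequality. The \emph{total variation distance} between two models is $\TV(f,g)=\|g-f\|_+=\frac12\|g-f\|_1$.

\begin{definition}[Mixtures and error]
For a class $\cF$ of models, $\kmix(\cF)$ is the set of convex combinations of at most $k$ members of $\cF$. For an algorithm $\cA$ that maps $m$ samples to a model, let
\[
\err_\cA(f)=\E\,\TV(\cA(S),f),
\]
where the expectation is over $S\sim f^m$ and the randomness of $\cA$.
\end{definition}

A PAC learner with accuracy $\alpha$ and failure probability $\alpha$ has $\err_\cA(f)\le2\alpha$ on its class.

\subsection{Differential Privacy}
Two datasets of the same size are \emph{neighbours} if they differ in at most one entry.

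\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Prob[\cM(D)\in E]\le e^\eps\,\Prob[\cM(D')\in E]+\delta$ for all neighbours $D,D'$ and all events $E$.
\end{definition}

Privacy is preserved by post-processing, and the parameters add under adaptive composition. Iterating the definition gives \emph{group privacy}: if $\cM$ is $(1,\delta)$-DP and $D,D'$ differ in at most $r$ entries, then
\begin{equation}\label{eq:group}
\Prob[\cM(D)\in E]\le e^r\,\Prob[\cM(D')\in E]+e^r\delta .
\end{equation}

\begin{definition}[$(m,t)$-learner]
An \emph{$(m,t)$-learner} is a $(1,e^{-t})$-DP algorithm from $\cZ^m$ to a countable set $\cH$ of hypotheses.
\end{definition}

Countability holds for any algorithm whose output is a finite string. For ordinary density estimation it is no restriction. The space $L^1(\nu)$ is separable, so the output can be rounded to a countable dense subset of the range at an arbitrarily small cost in error.

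\section{From Private Learners to Stable Candidates}\label{sec:candidates}

In this section and the next, $\cZ$ is any domain and the hypotheses are arbitrary objects. Fix $k,\alpha,\beta$ and an $(m,t)$-learner $\cA$ with $\log(64m/\alpha)\le t\le m$. Let $a_S(h)=\Prob[\cA(S)=h]$. Set
\[
\gamma=\frac{\alpha}{32},\qquad s=m\left\lceil3\log\frac m\gamma\right\rceil,\qquad r=\left\lfloor\frac{t-\log(2/\gamma)}{\log(e(m+1))}\right\rfloor,\qquad \kappa=\frac{\gamma}{2e^{r}},\qquad N=\frac{4}{\kappa\alpha}\log\frac k\beta .
\]
These choices give
\begin{equation}\label{eq:params}
0\le r\le m,\qquad me^{-t}\le\gamma,\qquad 2(e(m+1))^re^{-t}\le\gamma,\qquad r+1\ge\frac{t}{\log(2e(m+1)/\gamma)} .
\end{equation}
In particular, $s=\widetilde O(m)$ and $s/(r+1)=\widetilde O(m/t)$.

\subsection{Reproducing an Output from a Fresh Sample}

Given a distribution $f$ on $\cZ$, let $\bar a(h)=\E_{S\sim f^m}\,a_S(h)$. By the \emph{true law} of a pair $(S,h)$ we mean that $S\sim f^m$ and $h\sim a_S$.

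\begin{lemma}\label{lem:resample}
Let $G\subseteq\cZ^m\times\cH$ have probability at least $1-\xi$ under the true law. Let $h\sim\bar a$ and $W\sim f^s$ be independent. With probability at least $1-\xi-2\gamma$, the sequence $W$ has a subsequence $S$ with $(S,h)\in G$.
\end{lemma}

\begin{proof}
Let $a^{(i)}_S(h)$ be the average of $a_S(h)$ when $S_{i+1},\dots,S_m$ are redrawn from $f$. Thus $a^{(0)}_S=\bar a$ and $a^{(m)}_S=a_S$. Put $\rho_i=a^{(i)}_S(h)/a^{(i-1)}_S(h)$, with $\rho_i=0$ if the denominator vanishes. Then $\rho_i$ depends only on $h,S_1,\dots,S_i$, and its average over $S_i\sim f$ is at most $1$. Also, $\bar a(h)\prod_i\rho_i=a_S(h)$ for almost every $S$.

Averaging the privacy guarantee gives $a^{(i)}_S(E)\le e\,a^{(i-1)}_S(E)+e^{-t}$ for every $E\subseteq\cH$. Hence, under the true law,
\begin{equation}\label{eq:excess}
\E\,(1-e/\rho_i)_+=\E_{S\sim f^m}\sum_h\left(a^{(i)}_S(h)-e\,a^{(i-1)}_S(h)\right)_+\le e^{-t}.
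\end{equation}

Now split $W$ into $m$ consecutive groups of $b=s/m$ points. Having chosen $S_1,\dots,S_{i-1}$, scan the $i$th group. Accept a point $z$ with probability $\min\{\rho_i/e,1\}$, where $\rho_i$ is evaluated at $S_i=z$. Let $S_i$ be the first accepted point, and abort if there is none.

Each trial succeeds with the same probability $p_i\le1/e$. Given $h$ and the earlier choices, the sub-probability density of $S_i$ with respect to $f$ is therefore
\[
\frac{\min\{\rho_i,e\}}{e}\sum_{l=0}^{b-1}(1-p_i)^l\ \ge\ \min\{\rho_i,e\}\left(1-(1-1/e)^b\right)\ \ge\ \min\{\rho_i,e\}\left(1-\frac\gamma m\right).
\]
So the procedure produces $(S,h)$ with a density, with respect to the product of $f^m$ and counting measure, of at least
\[
(1-\gamma)\,\bar a(h)\prod_{i=1}^m\min\{\rho_i,e\}\ \ge\ (1-\gamma)\,a_S(h)\Big(1-\sum_{i=1}^m(1-e/\rho_i)_+\Big)
\]
at almost every pair with $a_S(h)>0$. Integrate over $G$ and apply \eqref{eq:excess}. The procedure produces a pair in $G$ with probability at least $(1-\gamma)(1-\xi-me^{-t})\ge1-\xi-2\gamma$.
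\end{proof}

\subsection{Candidates That Survive Deletions}

Fix an arbitrary dummy point $z_0\in\cZ$. Let $U=(U_h)_{h\in\cH}$ be independent exponential random variables with mean $1$, independent of the data.

\begin{definition}[Candidates and depth]
For $S\in\cZ^m$, let $\cL(S)=\{h:U_h\le Na_S(h)\}$. The set of \emph{candidates} $\cC(D_I)$ is the union of $\cL(S)$ over all $m$-tuples $S$ with entries in $\{z_0\}\cup\{z_j:j\in I\}$. The \emph{depth} of $h$ in $D_I$ is
\[
\dep(h,D_I)=\min\{|J| : J\subseteq I,\ h\notin\cC(D_{I\setminus J})\},
\]
with $\min\emptyset=\infty$.
\end{definition}

Since $\E_U|\cL(S)|\le N$, every dataset $D$ of size $n$ satisfies
\begin{equation}\label{eq:M}
\E_U|\cC(D)|\le M:=N(n+1)^m .
\end{equation}
In particular, $\cC(D)$ is almost surely finite. The set $\cC(D_I)$ grows with $I$, which has two consequences. First, depth is superadditive over disjoint index sets: if deleting $J$ removes $h$ from $\cC(D_{I\cup I'})$, then deleting $J\cap I$ removes it from $\cC(D_I)$, and likewise for $I'$. Second, changing a point $z_j$ with $j\in I$ changes $\dep(h,D_I)$ by at most one, because $j$ can be added to $J$.

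\begin{lemma}\label{lem:stable}
Let $f$ be a distribution on $\cZ$ and let $\cost:\cH\to[0,1]$. With probability at least $1-\beta/k$ over $U$, there is a hypothesis $h$ such that
\[
\cost(h)\le\E_{S\sim f^m}\cost(\cA(S))+\alpha\qquad\text{and}\qquad\Prob_{W\sim f^s}[\dep(h,W)\ge r+1]\ge\frac12 .
\]
\end{lemma}

\begin{proof}
For $R\subseteq[m]$, let $S^R$ be $S$ with the entries in $R$ replaced by $z_0$. Let $G$ be the set of pairs $(S,h)$ such that
\[
a_{S^R}(h)\ge\kappa\,\bar a(h)\qquad\text{for all }R\text{ with }|R|\le r .
\]

We first show that $G$ has probability at least $1-2\gamma$ under the true law. The event $a_S(h)<\gamma\bar a(h)$ has probability at most $\sum_h\gamma\bar a(h)=\gamma$. Next, fix $S$ and $R$ with $|R|\le r$, and let $E=\{h:a_{S^R}(h)<a_S(h)/(2e^r)\}$. By \eqref{eq:group}, $a_S(E)\le a_S(E)/2+e^{r-t}$, so $a_S(E)\le2e^{r-t}$. There are at most $(m+1)^r$ choices of $R$, so by \eqref{eq:params} these events have total probability at most $\gamma$. Outside all of the events just listed, $(S,h)\in G$.

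Call $h$ \emph{reproducible} if, with probability at least $1/2$, a sequence $W\sim f^s$ has a subsequence $S$ with $(S,h)\in G$. By Lemma~\ref{lem:resample} and Markov's inequality, the hypotheses that are not reproducible have $\bar a$-mass at most $8\gamma=\alpha/4$. Let $\mu\le1$ be the mean of $\cost$ under $\bar a$. By Markov's inequality again, the hypotheses of cost at most $\mu+\alpha$ have mass at least $\alpha/(\mu+\alpha)\ge\alpha/2$. So the set $\cH^*$ of reproducible hypotheses of cost at most $\mu+\alpha$ has mass at least $\alpha/4$. This set does not depend on $U$.

The probability that $U_h>N\kappa\bar a(h)$ for every $h\in\cH^*$ is $\exp(-N\kappa\,\bar a(\cH^*))\le\beta/k$. Otherwise, take $h\in\cH^*$ with $U_h\le N\kappa\bar a(h)$. Suppose that $W$ has a subsequence $S$ with $(S,h)\in G$, and delete at most $r$ points from $W$. Let $R$ be the set of positions of $S$ that were deleted. Then $S^R$ consists of surviving points and copies of $z_0$, and $U_h\le Na_{S^R}(h)$. Thus $h$ is still a candidate, and $\dep(h,W)\ge r+1$.
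\end{proof}

\section{Privately Selecting the Components}\label{sec:select}

We now show how to release up to $k$ candidates together. Let $n$ be the size of the dataset, and set
\[
\Delta=\frac{16s}{(r+1)n},\qquad\lambda=\log\frac{8nM}{\delta}.
\]
Since $r\le m\le s$, we have $\Delta\ge2/n$. One unit of depth will entitle a candidate to weight $\Delta$.

\begin{definition}[Weightings and deficit]
A \emph{weighting} is a function $q:\cH\to\{0,1/n,\dots,1\}$ with $|\supp q|\le k$ and $\sum_hq(h)\le1$. Let $\cQ(D_I)$ be the set of weightings supported on $\cC(D_I)$, including the zero weighting. Let $q_{-h}$ be $q$ with the weight of $h$ set to zero. The \emph{deficit} of a weighting is
\[
\dfc(q,D)=\min\sum_{h\in\supp q}\big(q(h)-\Delta\cdot\dep(h,D_{I_h})\big)_+ ,
\]
where the minimum is over families $(I_h)_{h\in\supp q}$ of pairwise disjoint subsets of $[n]$.
\end{definition}

\begin{lemma}\label{lem:deficit}
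The following hold for every weighting $q$.
\begin{enumerate}
\item If $D,D'$ are neighbours, then $|\dfc(q,D)-\dfc(q,D')|\le\Delta$.
\item For $J\subseteq[n]$, the total weight of $q$ outside $\cC(D_{-J})$ is at most $\dfc(q,D)+\Delta|J|$.
\item If $h\in\supp q$ and $h\notin\cC(D_{-\{j\}})$ for some $j$, then $\dfc(q_{-h},D)\le\dfc(q,D)-q(h)+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a minimizing family $(I_h)$ for $q$ and $D$. A changed point lies in at most one $I_h$ and changes the corresponding depth by at most one. By symmetry, this proves the first item.

If $h\notin\cC(D_{-J})$, then $\dep(h,D_{I_h})\le|J\cap I_h|$. So the term of $h$ in the deficit is at least $q(h)-\Delta|J\cap I_h|$. Summing over all such $h$ and using disjointness proves the second item. Taking $J=\{j\}$ and dropping the term of $h$ proves the third.
\end{proof}

The algorithm takes a score that measures how badly a weighting fits the data. We need two properties of it.

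\begin{definition}[Admissible score]
A real-valued function $\score(q,D)$, which may depend on $U$, is \emph{admissible} if, for all weightings $q$, hypotheses $h$ and neighbours $D,D'$,
\[
|\score(q,D)-\score(q,D')|\le3\Delta\qquad\text{and}\qquad\score(q_{-h},D)\le\score(q,D)+q(h).
\]
\end{definition}

\begin{algorithm}
\caption{\texttt{Select-Components}$(\cA,\score,k,\alpha,\beta,\eps,\delta,D)$.}\label{alg:select}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{An $(m,t)$-learner $\cA$, an admissible score, parameters $k,\alpha,\beta,\eps,\delta$, and $D\in\cZ^n$.}
\Output{A weighting $\widehat q$.}
Draw $U$ and form $\cQ(D)$.\;
For $q\in\cQ(D)$, set $\omega_D(q)=\exp\left(-\frac{\eps}{8\Delta}\big(\score(q,D)+\dfc(q,D)\big)-\lambda|\supp q|\right)$.\;
\textbf{Return} $\widehat q\in\cQ(D)$ with probability proportional to $\omega_D(\widehat q)$.\;
\end{algorithm}

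For accuracy we assume that, for a sufficiently large constant $C$,
\begin{equation}\label{eq:n}
n\ge C\left(\frac{ks\log(k/\beta)}{\alpha}+\frac{k\log(nM/\beta)}{\alpha^2}+\frac{s}{r+1}\cdot\frac{k\log(nM/\beta\delta)}{\alpha\eps}\right).
\end{equation}
By \eqref{eq:params} and \eqref{eq:M}, $\log M=m\log(n+1)+\widetilde O(m)$. Hence \eqref{eq:n} holds for all $n\ge n_0$, where
\begin{equation}\label{eq:n0}
n_0=\widetilde O\left(\frac{km\log(1/\beta)}{\alpha^2}+\frac{km\,(m+\log(1/\beta\delta))}{t\,\alpha\eps}\right).
\end{equation}

\begin{theorem}\label{thm:select}
Algorithm~\ref{alg:select} is $(\eps,\delta)$-DP. Suppose in addition that \eqref{eq:n} holds and that $D\sim g^n$ for a mixture $g=\sum_{i=1}^kw_ig_i$. Let $\cost_1,\dots,\cost_k:\cH\to[0,1]$. Then there are nonnegative multiples $w_i^*\in[w_i-\alpha/k,\,w_i]$ of $1/n$, and hypotheses $h_1,\dots,h_k$ that depend on $U$ but not on $D$, with the following property. Let $q^*=\sum_iw_i^*\one_{\{h_i\}}$. With probability at least $1-4\beta$:
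\begin{enumerate}
\item $\cost_i(h_i)\le\E_{S\sim g_i^m}\cost_i(\cA(S))+\alpha$ for every $i$;
\item $\dfc(q^*,D)=0$ and $q^*\in\cQ(D)$;
\item $\score(\widehat q,D)+\dfc(\widehat q,D)\le\score(q^*,D)+\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the two guarantees in turn.

\paragraph{Privacy.}
Let $D,D'$ differ at index $j$. Fix $U$ such that $\cC(D)$ and $\cC(D')$ are finite, and let $\pi,\pi'$ be the two output distributions given $U$. The set $\cQ_0=\cQ(D_{-\{j\}})$ is nonempty and is contained in both $\cQ(D)$ and $\cQ(D')$.

Let $q\in\cQ(D)\setminus\cQ_0$, and choose $h\in\supp q$ outside $\cC(D_{-\{j\}})$. Removing $h$ raises the score by at most $q(h)$. By Lemma~\ref{lem:deficit}, it lowers the deficit by at least $q(h)-\Delta$. It also shrinks the support by one. Therefore
\[
\omega_D(q)\le e^{\eps/8-\lambda}\,\omega_D(q_{-h}).
\]
Each member of $\cQ(D)$ arises as $q_{-h}$ from at most $n|\cC(D)|$ weightings $q$. It follows that $1-\pi(\cQ_0)\le\theta$, where $\theta=2n|\cC(D)|e^{-\lambda}$. In the same way, $1-\pi'(\cQ_0)\le\theta'=2n|\cC(D')|e^{-\lambda}$.

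On $\cQ_0$, the sum of the score and the deficit differs by at most $4\Delta$ between $D$ and $D'$. So $\omega_D$ and $\omega_{D'}$ agree there up to a factor $e^{\eps/2}$, and $\pi(E\mid\cQ_0)\le e^\eps\pi'(E\mid\cQ_0)$ for every event $E$. Consequently,
\[
\pi(E)\le\pi(E\mid\cQ_0)+\theta\le e^\eps\big(\pi'(E)+\theta'\big)+\theta .
\]
Now average over $U$. By \eqref{eq:M}, $\theta$ and $\theta'$ have mean at most $\delta/4$. The additive term is at most $(1+e)\delta/4\le\delta$.

\paragraph{Accuracy.}
Apply Lemma~\ref{lem:stable} to each pair $(g_i,\cost_i)$. Let $h_i$ be the first suitable hypothesis in a fixed enumeration of $\cH$, or a fixed hypothesis if there is none. With probability at least $1-\beta$ all $k$ are suitable, which gives the first item. Fix such a $U$.

Call $i$ \emph{heavy} if $w_i\ge\alpha/k$. Set $w_i^*=\lfloor nw_i\rfloor/n$ for heavy $i$, and $w_i^*=0$ otherwise. Since $n\ge k/\alpha$, these numbers lie in the required intervals. Generate each point of $D$ by first drawing its component, and let $I_i$ be the set of indices drawn from $g_i$.

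Let $i$ be heavy. By a Chernoff bound, $|I_i|\ge w_in/2$ except with probability $e^{-w_in/8}$. In that case $I_i$ contains at least $w_in/(4s)$ disjoint blocks of size $s$. Given the component labels, these blocks are independent samples from $g_i^s$. Each gives $h_i$ depth at least $r+1$ with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of them do so, except with probability $e^{-w_in/(32s)}$. Superadditivity then gives
\[
\Delta\cdot\dep(h_i,D_{I_i})\ge\Delta\,(r+1)\,\frac{w_in}{16s}=w_i .
\]
By \eqref{eq:n}, this holds for all heavy $i$ with probability at least $1-\beta$. Assign to each $h\in\supp q^*$ the union of the sets $I_i$ with $h_i=h$. By superadditivity, $\dfc(q^*,D)=0$. Lemma~\ref{lem:deficit} with $J=\emptyset$ then shows that $q^*\in\cQ(D)$. This gives the second item.

Finally, by \eqref{eq:M} and Markov's inequality, $|\cC(D)|\le M/\beta$ with probability at least $1-\beta$ over $U$ and $D$. In that case $|\cQ(D)|\le(2nM/\beta)^k$. Any $q$ that violates the third item has $\omega_D(q)\le e^{k\lambda-\eps\alpha/(8\Delta)}\omega_D(q^*)$. The probability of returning such a $q$ is at most
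\[
(2nM/\beta)^k\exp\left(k\lambda-\frac{\eps\alpha(r+1)n}{128s}\right),
\]
which is at most $\beta$ by \eqref{eq:n}. A union bound over the four failure events completes the proof.
\end{proof}

\section{Learning Mixtures}\label{sec:upper}

In this section we supply scores for Algorithm~\ref{alg:select}. The first gives the formal version of Theorem~\ref{thm:upper-informal}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following holds. Let $\cA$ be an $(m,t)$-learner whose hypotheses are models, with $\log(Cm/\alpha)\le t\le m$. There is an $(\eps,\delta)$-DP algorithm that uses
\[
\widetilde O\left(\frac{km\log(1/\beta)}{\alpha^2}+\frac{km\,(m+\log(1/\beta\delta))}{t\,\alpha\eps}\right)
\]
samples and outputs $\widehat g\in\kmix(\cH)$. For every covariate distribution and every mixture of models $g=\sum_{i=1}^kw_ig_i$, given samples from $g$, it satisfies
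\[
\TV(\widehat g,g)\le3\sum_{i=1}^kw_i\err_\cA(g_i)+\alpha
\]
with probability at least $1-\beta$.
\end{theorem}

The candidates are built from the same points that are used to evaluate them, so we first need a generalization bound.

\begin{lemma}\label{lem:uniform}
To each triple $\mathbf q$ of weightings, associate a function $\varphi_{\mathbf q}:\cZ\to[-1,1]$, without reference to the data. Suppose that \eqref{eq:n} holds and $D\sim g^n$. With probability at least $1-2\beta$, every $\mathbf q\in\cQ(D)^3$ satisfies
\[
\Big|\frac1n\sum_{j=1}^n\varphi_{\mathbf q}(z_j)-\E_{z\sim g}\,\varphi_{\mathbf q}(z)\Big|\le\alpha .
\]
\end{lemma}

\begin{proof}
Fix an enumeration of $\cH$. A \emph{name} consists of an element of $\{0,\dots,n\}^m$, a positive integer at most $M/\beta$, and a weight in $\{0,1/n,\dots,1\}$. The first part specifies a tuple $S$ of data points and dummy points. The second specifies a position in the list $\cL(S)$. There are at most $K=(n+1)^{m+1}M/\beta$ names. With probability at least $1-\beta$ we have $|\cC(D)|\le M/\beta$, and then every triple in $\cQ(D)^3$ is described by $3k$ names. Unused names are given weight zero.

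Fix $U$ and a sequence of $3k$ names, and condition on the at most $3km$ points that they mention. This determines whether the names describe a triple $\mathbf q$, and which one. The remaining points are independent samples from $g$. By Hoeffding's inequality, they contribute more than $\alpha/2$ to the deviation with probability at most $2e^{-\alpha^2n/8}$. The mentioned points contribute at most $6km/n\le\alpha/2$. Since $(n+1)^m\le M$, condition \eqref{eq:n} gives $2K^{3k}e^{-\alpha^2n/8}\le\beta$. A union bound finishes the proof.
\end{proof}

\subsection{Total Variation Distance}

For a weighting $q$, let $f_q=\sum_hq(h)\,h$. This is a nonnegative function of total mass at most one. Define the family of tests
\[
\cB(D_I)=\big\{\{z:f_{q_1}(z)>f_{q_2}(z)\}\ :\ q_1,q_2\in\cQ(D_I)\big\}.
\]
Writing $z_j=(x_j,y_j)$, define
\begin{equation}\label{eq:score}
\score(q,D)=\min_{J\subseteq[n]}\left\{2\Delta|J|+\max_{B\in\cB(D_{-J})}\ \frac1n\sum_{j=1}^n\big(\one_B(z_j)-f_q(B\mid x_j)\big)\right\}.
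\end{equation}

\begin{claim}\label{clm:admissible}
The score \eqref{eq:score} is admissible.
\end{claim}

\begin{proof}
Let $D,D'$ differ at index $j$, and let $J$ be a minimizer for $D$. Use $J'=J\cup\{j\}$ for $D'$. The first term grows by at most $2\Delta$. We have $\cB(D'_{-J'})\subseteq\cB(D_{-J})$, and each average changes by at most $2/n\le\Delta$. By symmetry, this proves the first condition. For the second, the tests do not depend on $q$, and removing $h$ raises each average by at most $q(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg:select} with the score \eqref{eq:score}. Return $\widehat g=f_{\widehat q}/\sum_h\widehat q(h)$, or a fixed hypothesis if $\widehat q=0$.

\paragraph{Privacy.}
This follows from Claim~\ref{clm:admissible}, Theorem~\ref{thm:select} and post-processing.

\paragraph{Accuracy.}
Let $\OPT=\sum_iw_i\err_\cA(g_i)$. Apply Theorem~\ref{thm:select} with $\cost_i(h)=\TV(h,g_i)$. Apply Lemma~\ref{lem:uniform} with $\varphi_{(q,q_1,q_2)}(x,y)=\one_B(x,y)-f_q(B\mid x)$, where $B=\{f_{q_1}>f_{q_2}\}$. With probability at least $1-6\beta$, both conclusions hold. In particular, for $q\in\cQ(D)$, every average in \eqref{eq:score} is within $\alpha$ of $g(B)-f_q(B)$.

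Let $\eta=\|g-f_{q^*}\|_+$. Then
\[
\eta\le\sum_i(w_i-w_i^*)+\sum_iw_i^*\,\TV(g_i,h_i)\le\OPT+2\alpha .
\]
Since $f_{q^*}$ has mass at most one, we also have $\|f_{q^*}-g\|_+\le\eta$. Taking $J=\emptyset$ in \eqref{eq:score} gives $\score(q^*,D)\le\eta+\alpha$. Hence
\begin{equation}\label{eq:outscore}
\score(\widehat q,D)+\dfc(\widehat q,D)\le\eta+2\alpha .
\end{equation}

Let $J$ be a minimizer in the score of $\widehat q$. Let $q_1$ and $q_2$ be the restrictions of $q^*$ and $\widehat q$ to $\cC(D_{-J})$. By Lemma~\ref{lem:deficit}, the first restriction loses weight at most $\Delta|J|$. The second loses at most $\dfc(\widehat q,D)+\Delta|J|$. The set $B=\{f_{q_1}>f_{q_2}\}$ belongs to $\cB(D_{-J})$, and
\[
f_{q_1}(B)\le f_{q^*}(B)\le g(B)+\eta,\qquad f_{q_2}(B)\ge f_{\widehat q}(B)-\dfc(\widehat q,D)-\Delta|J| .
\]
Since $\widehat g\ge f_{\widehat q}\ge f_{q_2}$ pointwise,
\begin{align*}
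\TV(\widehat g,g)&\le\|g-f_{q^*}\|_++\|f_{q^*}-f_{q_1}\|_++\|f_{q_1}-f_{q_2}\|_+\\
&\le\eta+\Delta|J|+f_{q_1}(B)-f_{q_2}(B)\\
&\le2\eta+\dfc(\widehat q,D)+2\Delta|J|+g(B)-f_{\widehat q}(B)\\
&\le2\eta+\dfc(\widehat q,D)+\score(\widehat q,D)+\alpha .
\end{align*}
By \eqref{eq:outscore}, this is at most $3\eta+3\alpha\le3\,\OPT+9\alpha$.

\paragraph{Sample complexity.}
Replace $\alpha$ by $\alpha/9$ and $\beta$ by $\beta/6$, and use \eqref{eq:n0}.
\end{proof}

The agnostic case follows from a decomposition of the kind used in~\cite{ABM18}. We state it for ordinary densities, and write $\TV(g,\cF)=\inf_{f\in\cF}\TV(g,f)$.

\begin{corollary}
Suppose also that $\err_\cA(f)\le K\cdot\TV(f,\cF)+\alpha$ for every density $f$. Then, for every density $g$, the algorithm of Theorem~\ref{thm:upper} satisfies $\TV(\widehat g,g)\le3K\cdot\TV(g,\kmix(\cF))+5\alpha$ with probability at least $1-\beta$.
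\end{corollary}

\begin{proof}
Choose $f=\sum_iw_if_i\in\kmix(\cF)$, with positive weights, such that $\tau=\TV(g,f)$ is within $\alpha/(3K)$ of the infimum. If $\tau=0$, take $g_i=f_i$. Otherwise, set
\[
u_i=w_if_i\min\{1,g/f\},\qquad c_i=w_i-\int u_i,\qquad w_ig_i=u_i+\frac{c_i}{\tau}(g-f)_+ ,
\]
with $u_i=0$ where $f=0$. Then $\sum_ic_i=\tau$, each $g_i$ is a density, and $\sum_iw_ig_i=g$. Also, $w_i\TV(g_i,f_i)\le c_i$. Thus $\sum_iw_i\err_\cA(g_i)\le K\tau+\alpha$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Arbitrary Bounded Losses}

Here $\cZ$ and $\cH$ are arbitrary again, and the components $g_i$ need not share a covariate distribution. A minimum of losses over the empty set is taken to be $1$.

\begin{theorem}\label{thm:loss}
Let $\cA$ be an $(m,t)$-learner with $\log(Cm/\alpha)\le t\le m$, and let $\ell:\cH\times\cZ\to[0,1]$. There is an $(\eps,\delta)$-DP algorithm, with the sample complexity of Theorem~\ref{thm:upper}, that outputs a set $\widehat H$ of at most $k$ hypotheses. Given samples from any mixture $g=\sum_{i=1}^kw_ig_i$, with probability at least $1-\beta$,
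\[
\E_{z\sim g}\min_{h\in\widehat H}\ell(h,z)\le\sum_{i=1}^kw_i\,\E_{S\sim g_i^m,\,z\sim g_i}\,\ell(\cA(S),z)+\alpha .
\]
\end{theorem}

\begin{proof}
Given $q$ and $D$, assign each point to at most one hypothesis, so that $h$ receives at most $nq(h)$ points. A point $z_j$ assigned to $h$ pays $\ell(h,z_j)$, and an unassigned point pays $1$. Let $\score(q,D)$ be the least possible average payment. Run Algorithm~\ref{alg:select} and return $\widehat H=\supp\widehat q$.

\paragraph{Privacy.}
Changing a point changes the score by at most $1/n$. Removing $h$ leaves at most $nq(h)$ more points unassigned. So the score is admissible, and Theorem~\ref{thm:select} applies.

\paragraph{Accuracy.}
Let $\OPT$ be the sum in the statement, and apply Theorem~\ref{thm:select} with $\cost_i(h)=\E_{z\sim g_i}\ell(h,z)$. Let $i(j)$ be the component of $z_j$, and let $n_i$ be the number of points from component $i$. The hypotheses $h_i$ are independent of these variables. By Hoeffding's inequality and \eqref{eq:n}, each of the bounds
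\[
\frac1n\sum_j\ell(h_{i(j)},z_j)\le\sum_iw_i\cost_i(h_i)+\alpha,\qquad\sum_i\left(\frac{n_i}{n}-w_i\right)_+\le\alpha
\]
holds with probability at least $1-\beta$. The second uses a union bound over the $2^k$ subsets of $[k]$.

Assign $\min\{n_i,nw_i^*\}$ points of component $i$ to $h_i$. This leaves at most $2\alpha n$ points unassigned, so $\score(q^*,D)\le\OPT+4\alpha$. Hence $\score(\widehat q,D)\le\OPT+5\alpha$. Under any assignment for $\widehat q$, the point $z_j$ pays at least $\min_{h\in\widehat H}\ell(h,z_j)$. Lemma~\ref{lem:uniform} now bounds the expectation of this minimum by $\OPT+6\alpha$. The total failure probability is at most $8\beta$. Rescaling $\alpha$ and $\beta$ completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

This section concerns ordinary density estimation on a countable domain. Its auxiliary notation is independent of Sections~\ref{sec:candidates}--\ref{sec:upper}.

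\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $1+\log m\le t\le cm$, there is a class $\cF_{m,t}$ with the following properties.
\begin{enumerate}
\item Some $(m,t)$-learner $\cA$ has $\err_\cA(f)=O(t/m)$ for all $f\in\cF_{m,t}$.
\item Let $k\ge3$, $\alpha\le1/32$ and $\delta\le(\eps/m)^2$. Every $(\eps,\delta)$-DP algorithm that learns $\kmix(\cF_{m,t})$ to error $\alpha$ with probability at least $2/3$ uses
\[
n=\Omega\left(\frac{km\,(m+\log(1/\delta))}{t\,\alpha\eps}\right)
\]
samples. The same holds for $k=2$ and $\alpha=1/32$.
\end{enumerate}
\end{theorem}

\subsection{The Hard Class}

Let $d=\lfloor m/100\rfloor$ and $p=C_0t/m$, where $C_0$ is a sufficiently large constant. Choose $c$ so that $p\le1/10$. This also forces $m$ to be at least a large constant.

The domain has two kinds of points. A \emph{plain point} is a pair $(x,y)\in\bF_2^d\times\bN$. A \emph{table} is a function $K$ from $\bF_2^d$ to the finite subsets of $\bN$. For $u\in\bF_2^d\setminus\{0\}$ and $\sigma\in\bF_2$, let $H_{u,\sigma}=\{x:\langle u,x\rangle=\sigma\}$.

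\begin{definition}
The class $\cF_{m,t}$ consists of all distributions
\[
f=(1-p)\Unif(H_{u,\sigma}\times V)+p\,\pi ,
\]
where $u\ne0$, $\sigma\in\bF_2$, the set $V\subset\bN$ is finite and nonempty, and $\pi$ is a distribution on the tables $K$ with $K(u)=V$.
\end{definition}

\begin{lemma}\label{lem:base}
There is an $(m,t)$-learner with $\err_\cA(f)\le2p$ for every $f\in\cF_{m,t}$.
\end{lemma}

\begin{proof}
First choose $(\widehat u,\widehat\sigma)$ with probability proportional to $e^{v/4}$, where $v$ is the number of plain points with $x\in H_{\widehat u,\widehat\sigma}$. Next, put the tables into bins according to the value of $K(\widehat u)$. Run the histogram of Lemma~\ref{lem:hist} with privacy $(1/2,e^{-t})$, accuracy $p/5$ and failure probability $e^{-t}$. This is possible with $m$ samples when $C_0$ is large. If exactly one nonempty set $\widehat V$ has estimated frequency above $p/4$, return $\Unif(H_{\widehat u,\widehat\sigma}\times\widehat V)$. Otherwise return a fixed distribution.

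\paragraph{Privacy.}
The first step is an exponential mechanism and is $(1/2,0)$-DP. Composition gives $(1,e^{-t})$-DP.

\paragraph{Accuracy.}
The fraction of tables in the sample lies in $[p/2,2p]$, except with probability $2e^{-pm/8}\le2e^{-t}$. In that case there are $m'\ge m/2$ plain points, all on $H_{u,\sigma}$. Any other affine hyperplane contains each of them with probability at most $1/2$. It therefore contains more than $3m'/4$ of them with probability at most $e^{-m/16}$. Failing that, it is chosen with probability at most $e^{-m/32}$.

If the correct hyperplane is chosen, then the bin of $V$ has frequency at least $p/2$ and all other bins are empty. So $\widehat V=V$ unless the histogram fails, and the error is then $p$. The total failure probability is at most $3e^{-t}+2^{d+2}e^{-m/32}\le3/m+4e^{-m/50}\le p$.
\end{proof}

\subsection{Mixtures That Hide the Hyperplane}

Let $B\ge2$ and $T\ge1$ be integers, and let $N=B^T$. Fix a map $\iota:[N]\to\bF_2^d\setminus\{0\}$. We will use two settings:
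\begin{itemize}
\item[(I)] $B=64$, $T=\lfloor(d-1)/6\rfloor$, and $\iota$ is injective;
\item[(II)] $B=\lceil1/\delta\rceil$, $T=1$, and $\iota$ is constant.
\end{itemize}
Put $R=48N^3$ and $M=\lceil NRT/p\rceil$. Given a set $Y\subset\bN$ of size $2M+(N-1)R$, we build a random distribution $g_Y$ as follows.
\begin{enumerate}
\item Partition $Y$ uniformly at random into $E_0,\dots,E_N$, where $|E_0|=|E_N|=M$ and every other part has size $R$. For $j\in[N]$, let $V_j=E_j\cup\dots\cup E_N$.
\item Independently, choose a uniformly random chain $[N]=Z_0\supset Z_1\supset\dots\supset Z_T=\{j^*\}$ with $|Z_i|=B^{T-i}$. Put $Z_{T+1}=\emptyset$.
\item For $i\in[T]$, let $K_i$ be the table with $K_i(\iota(j))=V_j$ for $j\in Z_i$, and with all other entries empty. This is well defined, because $\iota$ is injective on $Z_1$ in both settings.
\item Set $g_Y=(1-p)\Unif(\bF_2^d\times V_{j^*})+p\Unif\{K_1,\dots,K_T\}$.
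\end{enumerate}
Every $K_i$ has the entry $V_{j^*}$ at $u=\iota(j^*)$. So $g_Y$ is the average of two members of $\cF_{m,t}$, one for each value of $\sigma$.

Let $k'=\lfloor(k-1)/2\rfloor$ and $w=32\alpha/k'$. Take disjoint sets $Y_1,\dots,Y_{k'}$, and build the distributions $g_{Y_1},\dots,g_{Y_{k'}}$ independently. Let $f_0\in\cF_{m,t}$ be a fixed distribution whose set $V$ avoids every $Y_l$. The hard instance is
\[
g=w\sum_{l=1}^{k'}g_{Y_l}+(1-32\alpha)f_0\ \in\ \kmix(\cF_{m,t}).
\]
For $k=2$ and $\alpha=1/32$, we take $k'=w=1$, and the last term vanishes.

Fix a learner as in Theorem~\ref{thm:lower}, and let $\widehat g$ be its output on $n$ samples from $g$. For a set $Y=Y_l$, define
\[
O=\left\{y\in Y:\widehat g(\bF_2^d\times\{y\})\ge\frac{w}{4M}\right\},\qquad\phi_j=\frac{|O\cap E_j|}{|E_j|}.
\]
Let $J$ be the smallest $j\in[N]$ that maximizes $\phi_j-\phi_{j-1}$. This index is a function of $\widehat g$ and the partition alone. Our first claim says that accuracy often forces $J$ to name a set that occurs in the tables. Probabilities are over the instance, the sample and the learner.

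\begin{claim}\label{clm:trace}
For some $l\in[k']$, the index defined from $Y_l$ satisfies $\Prob[J\in Z_1]\ge1/4$.
\end{claim}

\begin{proof}
The mass $g(\bF_2^d\times\{y\})$ is zero for $y\in E_0$. For $y\in E_N$ it equals $w(1-p)/|V_{j^*}|\ge w/(2M)$. So each $y$ in $E_0\cap O$ or $E_N\setminus O$ contributes at least $w/(4M)$ to $\|\widehat g-g\|_1$. In total, $Y_l$ contributes at least $\frac w4(1-\phi_N+\phi_0)$.

If $\TV(\widehat g,g)\le\alpha$, then the average over $l$ of the nonnegative number $1-\phi_N+\phi_0$ is at most $8\alpha/(wk')=1/4$. So $\phi_N-\phi_0\ge1/2$ for at least half of the indices $l$. Hence some fixed $l$ has $\Prob[\phi_N-\phi_0\ge1/2]\ge1/3$. On this event, $\phi_J-\phi_{J-1}\ge1/(2N)$.

Condition on the chain and on the distributions built from the other sets $Y_{l'}$. Fix $j\in[N]\setminus Z_1$, and condition also on all parts except $E_{j-1}$ and $E_j$. This determines every $V_{j'}$ with $j'\ne j$, and hence determines $g$. So $O$ is independent of how $E_{j-1}\cup E_j$ is split. Given $O$, the numbers $\phi_{j-1}$ and $\phi_j$ are each averages of at least $R$ bits, drawn without replacement from the same population. They have the same mean, and each has variance at most $1/(4R)$. Thus $\E(\phi_j-\phi_{j-1})^2\le1/R$.

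By Chebyshev's inequality and a union bound, the probability that some $j\notin Z_1$ has $\phi_j-\phi_{j-1}\ge1/(2N)$ is at most $4N^3/R=1/12$. The claim follows, since $1/3-1/12=1/4$.
\end{proof}

Fix this $l$. The second claim says that privacy makes the same event unlikely unless $n$ is large.

\begin{claim}\label{clm:chain}
Let $\zeta=4\eps nwp/T$. Then
\[
\Prob[J\in Z_1]\le e^{\zeta}\left(\frac2B+\frac{T\zeta\delta}{2\eps}\right).
\]
\end{claim}

\begin{proof}
Let $P_i=\Prob[J\in Z_i\setminus Z_{i+1}]$ for $0\le i\le T$. These numbers sum to one.

Fix $i\in[T]$. Let $Z_i'$ be an independent copy of $Z_i$, conditionally on all the other choices in the construction. Let $g'$ be the instance built with $Z_i'$ in place of $Z_i$. Let $J'$ be the index obtained by running the learner on a sample from $g'$.

Among the tables, only $K_i$ changes. If $i=T$, then $j^*$ may change too. This moves $\Unif(V_{j^*})$ by at most $NR/M\le p/T$ in total variation. Hence $\TV(g,g')\le\tau:=2wp/T$, and $\zeta=2\eps n\tau$. Apply Lemma~\ref{lem:hybrid} conditionally on all the choices that define $g$ and $g'$, and then average. This gives
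\[
P_i\le e^\zeta\big(\Prob[J'\in Z_i\setminus Z_{i+1}]+n\tau\delta\big).
\]

Given the other choices, $Z_i$ is independent of $J'$. It contains each element of $Z_{i-1}\setminus Z_{i+1}$ with probability
\[
\frac{|Z_i|-|Z_{i+1}|}{|Z_{i-1}|-|Z_{i+1}|}\le\frac1B .
\]
Moreover, $(J',Z_{i-1},Z_{i+1})$ has the same law as $(J,Z_{i-1},Z_{i+1})$. Therefore
\[
P_i\le e^\zeta\left(\frac{P_{i-1}+P_i}{B}+\frac{\zeta\delta}{2\eps}\right).
\]
Summing over $i\in[T]$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first item is Lemma~\ref{lem:base}. For the second, Claims~\ref{clm:trace} and~\ref{clm:chain} give, in both settings,
\begin{equation}\label{eq:lower}
\frac14\le e^\zeta\left(\frac2B+\frac{T\zeta\delta}{2\eps}\right).
\end{equation}

In setting (I), we have $T=\Theta(m)$ and $T\delta/\eps\le1/600$. If $\zeta\le1$, the right side of \eqref{eq:lower} is at most $e/32+e/1200<1/4$. So $\zeta>1$, which means that $n=\Omega(m/(\eps wp))$.

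In setting (II), the right side of \eqref{eq:lower} is at most $e^\zeta(2+\zeta/2)\delta/\eps\le2e^{2\zeta}\delta/\eps$. Since $\eps\ge m\sqrt\delta$, we get $e^{2\zeta}\ge\eps/(8\delta)\ge\delta^{-1/2}$. This means that $n=\Omega(\log(1/\delta)/(\eps wp))$.

Substituting $w=\Theta(\alpha/k)$ and $p=\Theta(t/m)$ into the two bounds proves the theorem.
\end{proof}

\begin{remark}
For fixed parameters, the proof uses only finitely many members of $\cF_{m,t}$. The lower bound therefore holds for a finite subclass, which is learnable to every accuracy.
\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the worst-case cost of mixing.

\begin{corollary}\label{cor:tight}
Let $k\ge3$, $\alpha\le1/32$, $\delta\le(\eps/m)^2$ and $\log(Cm/\alpha)\le t\le c\alpha m$. Consider all classes $\cF$ that have an $(m,t)$-learner with $\err_\cA(f)\le\alpha/10$ for every $f\in\cF$. Over these classes, the largest sample complexity of learning $\kmix(\cF)$ to error $\alpha$, with probability $2/3$ and under $(\eps,\delta)$-DP, is
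\[
\widetilde\Theta\left(\frac{km\,(m+\log(1/\delta))}{t\,\alpha\eps}\right).
\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with accuracy $\alpha/2$ and $\beta=1/3$. Its first term is dominated by its second, because $t\le\alpha m$. For the lower bound, $\cF_{m,t}$ is one of the classes considered when $c$ is small enough.
\end{proof}

\appendix

\section{Useful Facts}\label{app:facts}

\begin{lemma}[Stable histogram~\cite{KKMN09,BNS16}, in the form used in~\cite{AAL21}]\label{lem:hist}
Let $\eta,\beta,\eps\in(0,1)$ and $\delta\in(0,1/n)$, and fix countably many disjoint bins. If $n\ge C\log(1/\beta\delta)/(\eta\eps)$, there is an $(\eps,\delta)$-DP algorithm on $n$ points that estimates the fraction of points in each bin. With probability at least $1-\beta$, all of its estimates are correct to within $\eta$.
\end{lemma}

The next lemma is a version of an inequality of Karwa and Vadhan~\cite{KV18}.

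\begin{lemma}\label{lem:hybrid}
Let $\cM$ be $(\eps,\delta)$-DP on $n$ points, with $\eps\le1$, and let $\TV(g,g')\le\tau$. For every event $E$,
\[
\Prob_{D\sim g^n}[\cM(D)\in E]\le e^{2\eps n\tau}\big(\Prob_{D\sim(g')^n}[\cM(D)\in E]+n\tau\delta\big).
\]
\end{lemma}

\begin{proof}
Let $p_i$ be the probability of $E$ when the first $i$ points come from $g$ and the others from $g'$. Let $\varphi(z)$ be the same probability with the $i$th point set to $z$. Then $p_i=\E_g\varphi$ and $p_{i-1}=\E_{g'}\varphi$. Privacy gives $\sup\varphi\le e^\eps\inf\varphi+\delta$. Since $e^\eps-1\le2\eps$,
\[
p_i-p_{i-1}\le\tau(\sup\varphi-\inf\varphi)\le\tau(2\eps p_{i-1}+\delta).
\]
By induction, $p_n\le(1+2\eps\tau)^n(p_0+n\tau\delta)$.
\end{proof}

\section{Private List Decoding Can Be Exponentially Harder}\label{app:list}

We use the notion of list decoding from~\cite{AAL21}, with its parameters fixed to constants.

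\begin{definition}
An \emph{$L$-list decoder} for $\cF$ takes $n$ samples and outputs at most $L$ distributions. For every $f\in\cF$ and every distribution $g$ with $g\ge f/4$ pointwise, given samples from $g$, it must output a distribution within distance $1/10$ of $f$ with probability at least $2/3$.
\end{definition}

The reduction of~\cite{AAL21} calls its decoder with a smaller error and a smaller fraction of clean data than these. The following bound therefore applies to it.

\begin{theorem}\label{thm:list}
Let $L$ be any positive integer. Suppose that an $L$-list decoder for $\cF_{m,t}$ uses $n$ samples and is $(1,\delta)$-DP with $\delta\le1/(6n\log(6n))$. Then $n\ge2^{\Omega(m)}$.
\end{theorem}

\begin{proof}
Keep $d$ and $p$ from Section~\ref{sec:lower}. Let $N=2^d-1$, and choose an integer $M$ with $Le^{-M/50}\le1/6$. Let $\theta_{\min}=1/(6n)$ and $\Lambda=\log(6n-1)$. Independently for each nonzero $u\in\bF_2^d$, choose a uniformly random set $V_u\subset[2M]$ of size $M$. Also choose, independently, $\theta_u\in[\theta_{\min},1/2]$ with density $1/(\Lambda\theta(1-\theta))$.

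Generate the $i$th sample as follows. Draw independent bits $\xi_{i,u}$ with means $\theta_u$. With probability $p$, output the table that has $K(u)=V_u$ where $\xi_{i,u}=1$ and is empty elsewhere. Otherwise, output a uniform point of $\bF_2^d\times[2M]$. Call the resulting distribution $g$. Let $o_u=1$ if the decoder's list has a member within distance $1/5$ of $\Unif(H_{u,0}\times V_u)$, and let $o_u=0$ otherwise. Put
\[
\Phi_i=\sum_{u\ne0}o_u(\xi_{i,u}-\theta_u).
\]

\paragraph{Accuracy.}
Fix $u$, and let $\psi(\theta)=\E[o_u\mid\theta_u=\theta]$. Suppose first that $\theta_u=1/2$. Let $\pi$ be the law of the table given $\xi_{i,u}=1$, and let $f=(1-p)\Unif(H_{u,0}\times V_u)+p\pi$. Then $f\in\cF_{m,t}$ and $g\ge f/4$. Since $p\le1/10$, we get $\psi(1/2)\ge2/3$.

Suppose next that $\theta_u=\theta_{\min}$. With probability at least $5/6$, all the bits $\xi_{i,u}$ vanish, and on this event the list is independent of $V_u$. If one distribution is within $1/5$ of both $\Unif(H_{u,0}\times V)$ and $\Unif(H_{u,0}\times V')$, where $|V|=|V'|=M$, then $|V\cap V'|\ge3M/5$. By Hoeffding's inequality for sampling without replacement, a fixed member of the list therefore makes $o_u=1$ with probability at most $e^{-M/50}$. Hence $\psi(\theta_{\min})\le1/6+Le^{-M/50}\le1/3$.

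The parameter $\theta_u$ affects $o_u$ only through the bits $\xi_{1,u},\dots,\xi_{n,u}$. Differentiating their joint probability gives
\[
\theta(1-\theta)\,\psi'(\theta)=\sum_{i=1}^n\E[o_u(\xi_{i,u}-\theta)\mid\theta_u=\theta].
\]
Integrating against the density of $\theta_u$ gives $(\psi(1/2)-\psi(\theta_{\min}))/\Lambda\ge1/(3\Lambda)$. Summing over $u$,
\begin{equation}\label{eq:corr}
\sum_{i=1}^n\E\,\Phi_i\ge\frac{N}{3\log(6n)} .
\end{equation}

\paragraph{Privacy.}
Replace the $i$th sample by a fresh sample from $g$, and let $o'_u$ be the resulting indicators. Put $\Phi_i'=\sum_uo'_u(\xi_{i,u}-\theta_u)$. Given the parameters $\theta_u$ and the indicators $o'_u$, its terms are independent and have mean zero. So $\E|\Phi_i'|\le\sqrt N/2$. Both $|\Phi_i|$ and $|\Phi'_i|$ are at most $N$. Applying the privacy guarantee to their tails and integrating gives
\[
\E|\Phi_i|\le e\,\E|\Phi_i'|+\delta N\le2\sqrt N+\delta N .
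\]
Together with \eqref{eq:corr} and the assumption on $\delta$, this yields $n\log(6n)\ge\sqrt N/12$. Since $N=2^{\Omega(m)}$, the theorem follows.
\end{proof}

\end{document}
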